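\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\negl}{n^{-\omega(1)}}

\title{Fair Information Spread on Block Models\\ with Error Bounds Uniform in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Information given to a few members of a social network can reach its communities very unevenly. Mesner, Levina and Zhu address this by maximizing coverage plus an entropy measure of fairness under a degree-corrected block model. For $n$ nodes, $M$ seeds, $t$ time steps and transmission probabilities $O(n^{-\alpha})$, they state an error bound of order $M^2n^{2(1-\alpha)t-2}$ for their approximation to this objective. That bound is uninformative after a bounded number of steps. We construct, for every fixed order $d$, a deterministic approximation that can be evaluated in polynomial time and has error $n^{-d/3+o(1)}$ for all seed sets and all $t\le\infty$, whether the spread is subcritical, critical or supercritical. This rate holds for community-level transmission rates, communities of comparable size, degree parameters with bounded fourth moment, and nonzero parameters that are at least inverse polynomial in $n$. Any moment above the third suffices to reach an arbitrary power of $1/n$. We also give a polynomial-time seed allocation with a guarantee against the global optimum. Under the original hypothesis alone, a second construction improves the stated bound by any power of $n$ wherever that bound is informative.
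\end{abstract}

\section{Introduction}

A message given to a few people travels to their contacts, and from them to others. Influence maximization (IM) asks which people should receive it first. \cite{kempe2003maximizing} formalized this question for the independent cascade (IC) model and showed that greedy selection attains a fraction $1-1/e$ of the best coverage. When the message concerns health or employment, it also matters which groups are reached. \cite{tsang2019} add group fairness constraints to IM, and \cite{rui2023} give a scalable $(1-1/e-\epsilon)$-approximation for a concave welfare objective. These guarantees rest on submodularity.

\cite{mesner2023} instead fit a degree-corrected stochastic block model (DCSBM) and maximize expected coverage plus the entropy of the normalized community coverages. They replace the spread by a linear function of the seed vector. Their main guarantee, Proposition~3, states that this changes the objective by
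\begin{equation}\label{eq:old}
O\big(n^{2(1-\alpha)t-2}\big)M^2
\end{equation}
when each node transmits to each other node with probability $O(n^{-\alpha})$, $\alpha\in(0,1)$.\footnote{We compare with \eqref{eq:old} as stated, but do not rely on it. The statement needs a correction, since the linear formula omits the seeds. With two disconnected communities and $t=M=1$, both entropies vanish and the coverage error is $1/n$, which exceeds \eqref{eq:old} for $\alpha>1/2$.} The bound says nothing once $t\ge1/(1-\alpha)$, and the authors name this growth of the error as a limitation of their method.

Other approximations of spread have been studied extensively. Exact evaluation on general graphs is \#P-hard already for three steps \citep{pozar2026}. \cite{lokhov2019} use dynamic message passing, and \cite{pozarkresz2026} develop higher-order versions and compare them empirically. Mean-field and ordinary message passing recursions cannot be accurate uniformly in time, because they ignore early extinction. With one seed and all probabilities equal to $2/n$, they predict as final coverage the survival probability of a Poisson branching process, while the true limit is its square. \cite{keliger2024} bound the mean-field error for continuous-time processes, with a factor exponential in time. \cite{barbour2013} approximate a supercritical epidemic curve using forward and backward branching processes, and \cite{borgs2024} prove a law of large numbers on the block model. Randomized methods can estimate the spread of a given seed set to small relative error \citep{feng2026}, but they do not say how to maximize an objective that is not submodular.

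\subsection{Our Contribution}

The main result, Theorem~\ref{thm:main}, removes both $t$ and $M$ from the error bound. We replace each node by a Poisson number of copies, which turns the cascade into a Markov chain of bounded dimension even when all $n$ degree parameters differ. We then correct for this replacement to any order $d$. Under a fourth moment condition the error is
\[
n^{o(1)}\big(\min(t,n^{1/3})^2/n\big)^d\ \le\ n^{-d/3+o(1)} .
\]
To our knowledge, no deterministic polynomial-time approximation with such accuracy at all times and through the phase transition was known for the DCSBM. Theorem~\ref{thm:opt} gives a polynomial-time seed allocation. For bounded degree heterogeneity, it is within $M^2\min(t,n^{1/3})^2n^{-2+o(1)}$ of the global optimum.

These theorems need assumptions (A1) and (A2) below, which go beyond those of \eqref{eq:old}. In particular, transmission rates must depend only on communities, as they do in all the experiments of \cite{mesner2023}. For completeness, Proposition~\ref{prop:general} improves \eqref{eq:old} with no additional assumption.

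The proof rests on two facts about the exact spread. The first is that a cascade on a DCSBM ends within $n^{1/3+o(1)}$ steps, with no moment or criticality condition. The second bounds the joint effect of any fixed number of nodes by a product with one small factor for each node. The scale $n^{1/3}$ is known for critical Erd\H{o}s--R\'enyi graphs \citep{nachmias2008} and for critical rank-one graphs under moment conditions \citep{bhamidi2017}; see \cite{addario2025} for universal diameter bounds with prescribed degrees. The form of our correction goes back to \cite{bergstrom1951} and is related to depoissonization \citep{jacquet1998}. What is new is the control of its remainder.

\section{Background and notation}

The $n$ nodes have fixed labels $c_i\in\{1,\dots,K\}$, where $K\ge2$ is a constant. Community $C_k$ has $n_k\ge1$ members. The vector $s\in\{0,1\}^n$ indicates a seed set $S$ of size $M\ge1$, and $t\in\{1,2,\dots,\infty\}$. Let $a_i$ be the probability that node $i$ is activated by time $t$, over both the network and the transmissions. Put
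\[
q_k=\frac1{n_k}\sum_{i\in C_k}a_i,\qquad p_k=\frac{q_k}{\sum_lq_l},\qquad m=\frac1n\sum_kn_kq_k .
\]
The objective is $f^{(t)}(s)=m+\lambda H(p)$, where $\lambda>0$ and $H(p)=-\sum_kp_k\log_Kp_k$.

Throughout, $n$ is large. Asymptotic notation may depend on $K$, on the constants in the assumptions and on quantities declared fixed. It is uniform in everything else, including $s$ and $t$. A quantity is \emph{negligible}, written $\negl$, if it is smaller than every fixed power of $1/n$. Running times count arithmetic operations, roundings and evaluations of $\exp$ and $\log$.

\subsection{Entropy and relative error}

Because $p$ is normalized, a small absolute error in $q$ need not give a small error in $H(p)$. A small relative error does.

\begin{prop}\label{prop:entropy}
Suppose $|\tilde q_k-q_k|\le\epsilon q_k$ for all $k$, with $\epsilon\le1/2$. Then the objectives computed from $\tilde q$ and from $q$ differ by at most $(1+4\lambda)\epsilon$.
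\end{prop}
\begin{proof}
The coverages differ by at most $\epsilon$. Discard the coordinates with $q_k=0$ and write $\tilde q_k=q_ke^{g_k}$, so that $|g_k|\le2\epsilon$. For $z\in[0,1]$ let $p(z)$ be the normalization of $(q_ke^{zg_k})_k$, and let $\bar g=\sum_kp_k(z)g_k$. Then
\[
\Big|\frac{d}{dz}H(p(z))\Big|=\Big|\sum_k(g_k-\bar g)\,p_k(z)\log_Kp_k(z)\Big|\le4\epsilon H(p(z))\le4\epsilon.\qedhere
\]
\end{proof}

\subsection{Network Model}

In the DCSBM \citep{karrer2011}, nodes $i$ and $j$ are joined independently with probability $\theta_i\theta_jP_{c_ic_j}$. If they are joined, $j$ transmits to $i$ with probability $\beta_{ij}$. Write $\Psi_{ij}=\beta_{ij}\theta_i\theta_jP_{c_ic_j}$. We call $\theta_i$ the \emph{weight} of $i$, and rescale so that the largest weight in each community is $1$. Until Section~\ref{sec:general} we assume the following.
\begin{itemize}
\item[(A1)] The rate $\beta_{ij}$ depends only on $(c_i,c_j)$, so that $\Psi_{ij}=\theta_i\theta_jB_{c_ic_j}$. We have $B_{kl}=O(n^{-\alpha})$ for some $\alpha\in(0,1)$. All weights and all nonzero $B_{kl}$ are at least $n^{-\gamma_0}$, for some constant $\gamma_0$.
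\end{itemize}
The matrix $B$ need not be symmetric or irreducible, and bounded average degree is allowed.

Our error bounds depend on how many nodes can stand in for a given one. For each $j$, let $\vartheta_j$ maximize $\vartheta^2\,|\{u\in C_{c_j}:\theta_u\ge\vartheta\}|$ over $0<\vartheta\le\theta_j$. Note that $\vartheta_j$ is one of the weights. Define
\[
U_j=\{u\in C_{c_j}:\theta_u\ge\vartheta_j\},\qquad
\tau=\min(t,n^{1/3}),\qquad
\rho_j=\frac{\tau\,\theta_j^2}{\vartheta_j^2|U_j|},\qquad
\varepsilon=\sum_{j=1}^n\rho_j^2 .
\]
\begin{itemize}
\item[(A2)] $\varepsilon\le n^{-\gamma_1}$ for some constant $\gamma_1>0$.
\end{itemize}
We always have $\rho_j\ge1/n$ and $\varepsilon\ge1/n$. Under (A2), $\rho_j\le n^{-\gamma_1/2}$ and $|U_j|\ge\tau n^{\gamma_1/2}$.

To interpret (A2), let $z_j$ be $\theta_j$ divided by the mean weight of its community. Suppose that
\begin{equation}\label{eq:moment}
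n_k=\Omega(n)\ \text{ for all }k,\qquad \sum_jz_j^b=O(n)\ \text{ for some }b\in(2,4].
\end{equation}
By the Paley--Zygmund inequality, each community has $\Omega(n)$ nodes with $z_u\ge1/2$. Hence $\rho_j=O(\tau\max(1,z_j)^2/n)$. Since $\sum z_j^4\le(\sum z_j^b)^{4/b}$, we obtain
\begin{equation}\label{eq:eps}
\varepsilon=O\big(\tau^2n^{4/b-2}\big).
\end{equation}
Thus (A2) holds for every $t$ if $b>3$, and for $t=n^{o(1)}$ if $b>2$.

\subsection{Information Transmission Model}

In the IC model, a node activated at time $r$ makes one attempt on each inactive neighbor at time $r+1$. Each pair of nodes is therefore examined at most once. After averaging over the network, the cascade has the law of a breadth-first search in the \emph{live graph}, which contains each arc $j\to i$ independently with probability $\Psi_{ij}$. The set $S^{(r)}$ activated by time $r$ consists of the nodes at distance at most $r$ from $S$.

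We will add and remove nodes. A \emph{population} is a set of $O(n)$ nodes, each with a label, a weight in $[n^{-\gamma_0},1]$ and a status as seed or non-seed. Its live graph has arc probabilities $\theta_u\theta_vB_{c_uc_v}$, which are at most $1/2$. A \emph{copy} of a network node $j$ has the label and weight of $j$, and inherits $\vartheta_j$, $U_j$ and $\rho_j$. Copies are non-seeds unless stated otherwise.

On a shortest path of positive probability from a seed to $i$, the nodes other than $i$ have distinct labels, since a repeated label would allow a shortcut. Consequently
\begin{equation}\label{eq:lower}
a_i=0\qquad\text{or}\qquad a_i\ge n^{-3\gamma_0K}.
\end{equation}

\section{The Fair Information Spread Algorithm}

We first establish two properties of the exact spread. We then use them to approximate the activation probabilities and the objective, and finally to choose seeds.

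\subsection{Exact spread}

\begin{prop}\label{prop:duration}
Assume (A1). In any population, the probability that some node is activated after time $T_n=n^{1/3}\log^{37}n$ is negligible.
\end{prop}

The exponent $1/3$ cannot be lowered, as the critical Erd\H{o}s--R\'enyi graph shows \citep{nachmias2008}. The idea of the proof is that a long cascade must at some time grow slowly. At that time, a small change of measure makes the remaining process subcritical.

\begin{proof}
Let $L=\log^2n$, $\zeta=n^{-1/3}$ and $\ell=\lceil L^8/\zeta\rceil$. For a set $X$ of nodes, let $\Theta(X)\in\R^K$ list its total weight in each community. Put $x^{(r)}=B\,\Theta(S^{(r-1)})$ for $r\ge1$. Each coordinate of $x^{(r)}$ is nondecreasing in $r$, and is either zero or between $n^{-2\gamma_0}$ and $n$.

Following \cite{sellke1983}, give the non-seeds independent standard exponential thresholds $E_u$. An inactive node $u$ is activated at time $r$ if $E_u\le-\sum_{v\in S^{(r-1)}}\log(1-\Psi_{uv})$. By memorylessness this generates the cascade. Since $z\le-\log(1-z)\le2z$ on $[0,1/2]$, a non-seed $u$ with label $k$ satisfies
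\begin{equation}\label{eq:sellke}
E_u\le\theta_ux_k^{(r)}\ \Longrightarrow\ u\in S^{(r)}\ \Longrightarrow\ E_u\le2\theta_ux_k^{(r)} .
\end{equation}

\emph{Step 1: concentration.} Divide the non-seeds into $O(\log n)$ nonempty \emph{classes}. A class $W$ has one label $k$ and weights in $[w,2w)$, where $w$ is a power of two. For $x\ge0$, write $h=wx$, $\nu=|W|h$ and $\delta=L^3\nu^{-1/2}$. We claim that outside a negligible event, the following hold for all $W$ and $r$, with $x=x_k^{(r)}$:
\begin{align}
\nu\le2L^8\ &\Longrightarrow\ |W\cap S^{(r)}|\le L^9,\label{eq:small}\\
\nu\ge L^8\ &\Longrightarrow\ x\sum_{u\in W\setminus S^{(r)}}\theta_u^2\le\Big[\frac1{1+h/2}+O\Big(\frac\delta L+\frac1n\Big)\Big]\sum_{u\in W\cap S^{(r)}}\theta_u .\label{eq:large}
\end{align}
In \eqref{eq:small}, every activated node of $W$ has $E_u\le8L^8/|W|$, by \eqref{eq:sellke}. The number of such nodes is binomial with mean at most $8L^8$, so Chernoff's bound applies.

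For \eqref{eq:large}, first fix a deterministic $x$ with $\nu\ge L^8/2$, and let $W_x=\{u\in W:E_u\le\theta_ux\}$. If $h\ge L$, then $W_x=W$ except with probability $O(ne^{-L})$. If $h<L$, set
\[
\mu=\E\sum_{u\in W_x}\theta_u\ \ge\ \tfrac12w|W|\min(h,1)\ \ge\ \frac{w\nu}{2L}.
\]
Chernoff's bound gives $\sum_{W_x}\theta_u\ge(1-\delta/L)\mu$ except with probability $e^{-L^3/8}$. Because $ze^{-z}\le(1-e^{-z})/(1+z/2)$, the mean of $x\sum_{W\setminus W_x}\theta_u^2$ is at most $\mu/(1+h/2)$. Its summands lie in $[0,4wh]$. By Hoeffding's inequality, except with probability $e^{-L/8}$ it exceeds its mean by at most
\[
wh\sqrt{|W|L}\le2\mu\max(h,1)\sqrt{Lh/\nu}\le2\mu\delta/L .
\]
So the inequality in \eqref{eq:large} holds with $W_x$ in place of $W\cap S^{(r)}$. Take a union bound over the polynomially many powers of $1+1/n$ in the relevant range, and round $x_k^{(r)}$ down to such a power. The rounding contributes $O(1/n)$, and by \eqref{eq:sellke} the set $W\cap S^{(r)}$ contains the corresponding $W_x$. Enlarging this set preserves the inequality, which proves the claim.

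\emph{Step 2: quiet times are unlikely.} Call a class \emph{small} at time $r$ if $\nu<L^8$ then. Call $r$ \emph{quiet} if
\begin{itemize}
\item[(i)] $x^{(r+1)}\le(1+\zeta)x^{(r)}$ and $x^{(r+\ell)}\le2x^{(r)}$, coordinatewise;
\item[(ii)] no node of a class that is small at time $r$ is activated at times $r+1,\dots,r+\ell$;
\item[(iii)] some node is activated at time $r+\ell$.
\end{itemize}
Condition on a history $S^{(0)},\dots,S^{(r)}$ for which \eqref{eq:large} holds at time $r$ and $x^{(r+1)}\le(1+\zeta)x^{(r)}$. Evaluate $h,\nu,\delta$ at time $r$. A class that is not small has $\delta\le1/L$ and $h\delta^2=L^6/|W|$, so $\max(h,\delta)\ge L\zeta$. For such a class let $\delta_W=\delta$ if $h<\delta$, and $\delta_W=0$ otherwise. In both cases, $1-\delta_W$ times the bracket in \eqref{eq:large} is at most $1-2\zeta$. For the second case use $(1+h/2)^{-1}\le1-\min(h,1)/3$ and $\delta\le\min(h,1)$. Let
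\[
\kappa_k=\sum_W(1-\delta_W)\sum_{u\in W\setminus S^{(r)}}\theta_u^2,
\]
where $W$ ranges over the classes with label $k$ that are not small. With $\Theta=\Theta(S^{(r)})$ we get
\begin{equation}\label{eq:contract}
\kappa_k(B\Theta)_k=\kappa_kx_k^{(r+1)}\le(1+\zeta)(1-2\zeta)\Theta_k\le(1-\zeta)\Theta_k .
\end{equation}

Define a law $\Q$ for the next $\ell$ steps as follows. At time $r+j$, provided $x^{(r+j)}\le2x^{(r)}$, multiply the conditional activation probability of each inactive node of a class $W$ that is not small by $1-\delta_W$. The proviso is determined before time $r+j$. Leave all other probabilities unchanged.

Let $y^{(j)}=\Theta(S^{(r+j)}\setminus S^{(r+j-1)})$. Let $I_j$ indicate that $x^{(r+j)}\le2x^{(r)}$ and that no node of a small class is activated at times $r+1,\dots,r+j$. A union bound over the possible transmitters gives
\[
\E_\Q\big[I_{j+1}y_k^{(j+1)}\big]\le\kappa_k\big(B\,\E_\Q[I_jy^{(j)}]\big)_k .
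\]
Since $y^{(0)}\le\Theta$, \eqref{eq:contract} yields $\E_\Q[I_\ell y^{(\ell)}]\le(1-\zeta)^\ell\Theta$. Weights are at least $n^{-\gamma_0}$, so $\Q(r\text{ is quiet})\le n^{O(1)}e^{-L^8}$.

Consider a node $u\in W$ with $\delta_W>0$. Its original activation probability $\pi$ at time $r+j$ is at most $\theta_u(x_k^{(r+j)}-x_k^{(r+j-1)})$. Over the modified steps these probabilities sum to at most $\theta_ux_k^{(r)}\le2h\le2/L$. Each modified trial contributes to $d\P/d\Q$ a factor whose conditional $\P$-mean is
\[
1+\frac{\delta_W^2\pi}{(1-\delta_W)(1-(1-\delta_W)\pi)}\le\exp(4\delta_W^2\pi).
\]
Along every trajectory the exponents sum to at most $\sum_W8\delta_W^2\nu=O(L^6\log n)\le L^7$. Successive conditioning gives $\E_\P[d\P/d\Q]\le e^{L^7}$. By the Cauchy--Schwarz inequality, the conditional probability that $r$ is quiet is at most $(n^{O(1)}e^{L^7-L^8})^{1/2}$. Hence, outside a negligible event, no $r\le T_n$ is quiet.

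\emph{Step 3: a long cascade has a quiet time.} Suppose that \eqref{eq:small} holds and that a node is activated after time $T_n$. Then there are activations at all times up to $T_n$. This range contains at least $L^{10}$ disjoint blocks of $2\ell$ consecutive times. In only $O(\log n)$ blocks does a coordinate of $x^{(r)}$ leave zero or more than double. By \eqref{eq:small}, only $O(L^9\log n)$ blocks contain the activation of a node whose class has $\nu\le2L^8$ at that time. Some block has neither property. In it, the inequality $x^{(r+1)}\le(1+\zeta)x^{(r)}$ fails at most $O(K/\zeta)<\ell$ times, so it holds for some $r$ in the first half. A class that is small at this $r$ has $\nu\le2L^8$ throughout the block. Thus $r$ is quiet, and Step~2 finishes the proof.
\end{proof}

Now fix a non-seed target $i$. A population $\V\ni i$ \emph{succeeds} if its live graph has a path of length at most $t$ from a seed to $i$. Let $F(\V)$ be the probability of success. Call $\V$ \emph{regular} if, for every network node $j$, it has at least $|U_j|/2$ nodes other than $i$ with label $c_j$ and weight at least $\vartheta_j$. Seeds count toward this number. For a set $X$ of additional nodes, define the mixed difference
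\[
D_XF(\V)=\sum_{J\subseteq X}(-1)^{|X\setminus J|}F(\V\cup J).
\]

\begin{prop}\label{prop:diff}
Assume (A1) and (A2). Let $\V$ be regular, and let $X$ be a nonempty set, of fixed size, of additional copies of network nodes. Then
\[
|D_XF(\V)|\le n^{o(1)}F(\V)\prod_{v\in X}\rho_v+\negl .
\]
\end{prop}
\begin{proof}
Say that a nonempty set $J$ of additional nodes \emph{completes} $\V$ if $\V\cup J$ succeeds but $\V\cup J'$ does not for any $J'\subsetneq J$. Let $b(J,\V)$ be the conditional probability of this event, given the live graph on $\V$. We first show that, for fixed $|J|$ and every fixed integer $r\ge1$,
\begin{equation}\label{eq:moments}
\E\,b(J,\V)^r\le n^{o(1)}F(\V)\prod_{v\in J}\rho_v^r+\negl .
\end{equation}
Put $T=\min(t,T_n)\le\tau\log^{37}n$. By Proposition~\ref{prop:duration}, outside a negligible event a shortest successful path has at most $T$ nodes other than $i$. This holds simultaneously for any polynomial number of populations.

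\emph{Step 1: lowering weights.} Lower the weight of each $v\in J$ to $\vartheta_v$ by independently deleting arcs at $J$. If $J$ completed $\V$, a chosen successful simple path survives with probability at least $\prod_{v\in J}(\vartheta_v/\theta_v)^2$, and in that case $J$ still completes $\V$. So $b\le b'\prod_{v\in J}(\theta_v/\vartheta_v)^2$, where $b'$ refers to the lowered weights. Take $r$ disjoint replicas $J_1,\dots,J_r$ of the lowered set. Let $Z$ be their union and $N=|Z|$. Then $\E (b')^r$ is the probability that every $J_a$ completes $\V$.

\emph{Step 2: hosts.} For each $v\in Z$, choose independently and uniformly a \emph{host} in $\V\setminus\{i\}$ with the label of $v$ and weight at least $\vartheta_v$. Each assignment $G$ of hosts has probability at most $\prod_{v\in Z}2/|U_v|$. For injective $G$, let $\V\setminus G$ be $\V$ without the hosts, and let $\mathcal E_G$ be the event that every $J_a$ completes $\V\setminus G$.

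Suppose that every $J_a$ completes $\V$, by a path with at most $T$ nodes other than $i$. By (A2), $T/|U_v|=o(1)$. So with probability at least $1/2$ the hosts are distinct and avoid these $r$ paths, and then $\mathcal E_G$ holds. Therefore
\begin{equation}\label{eq:hosts}
\E(b')^r\le2\Big(\prod_{v\in Z}\frac2{|U_v|}\Big)\sum_{G\text{ injective}}\P(\mathcal E_G)+\negl .
\end{equation}

\emph{Step 3: counting assignments.} To \emph{demote} the host of $v$ means to lower its weight to $\vartheta_v$ and make it a non-seed. Identifying each $v$ with its host, $(\V\setminus G)\cup Z$ is just $\V$ with all hosts demoted. Attach an independent uniform variable to each ordered pair in $\V$, and call an arc live when its variable is below its probability. This realizes all the events $\mathcal E_G$ on one space, in such a way that demotion only removes arcs and seeds. In particular, no $\mathcal E_G$ occurs unless $\V$ succeeds.

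We count the $G$ for which $\mathcal E_G$ occurs with a bounded search tree, as in the standard algorithm for hitting sets \citep{downey1999}. Suppose that the hosts of a proper subset $Y\subsetneq Z$ are known. Let $a$ be the first index with $J_a\not\subseteq Y$. In $\V$, demote the hosts of $Y\cap J_a$ and delete the hosts of $Y\setminus J_a$. The resulting graph contains the arcs and seeds of $(\V\setminus G)\cup J_a$, so it succeeds. Its lexicographically first shortest successful path is determined by the known hosts and the uniform variables. This path contains an unknown host, since otherwise $(\V\setminus G)\cup(Y\cap J_a)$ would succeed, contrary to $\mathcal E_G$.

Only polynomially many modified populations can arise. Outside a negligible event, one more host and the node it serves are therefore specified by one of at most $NT$ choices. Starting from $Y=\emptyset$, at most $(NT)^N$ of the events $\mathcal E_G$ occur. Hence $\sum_G\P(\mathcal E_G)\le(NT)^NF(\V)+\negl$. Together with Step~1 and \eqref{eq:hosts}, this proves \eqref{eq:moments}.

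\emph{Step 4: mixed differences.} On the live graph of $\V\cup X$, consider the alternating sum of success indicators whose mean is $D_XF(\V)$. It is bounded by $2^{|X|}$. It vanishes if some $v\in X$ lies in no completing subset of $X$, because the indicators then do not depend on whether $v$ is included. If it does not vanish, $X$ is thus covered by completing sets $X_1,\dots,X_e$ such that each $X_a'=X_a\setminus(X_1\cup\dots\cup X_{a-1})$ is nonempty. There are $O(1)$ possible sequences; fix one.

If $X_a$ completes $\V$, then $X_a'$ completes the regular population $\V_a=\V\cup(X_a\setminus X_a')$. Given the live graph on $\V\cup X_1\cup\dots\cup X_{a-1}$, the latter event has probability $b(X_a',\V_a)$. Fix $\eta>0$. By Markov's inequality and \eqref{eq:moments} with $r$ arbitrarily large,
\[
b(X_a',\V_a)\le n^\eta\prod_{v\in X_a'}\rho_v
\]
outside a negligible event. Use this for $a=e,\dots,2$ in turn, and use \eqref{eq:moments} with $r=1$ for $a=1$. The sets $X_a'$ partition $X$ and $\eta$ is arbitrary, so the result follows.
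\end{proof}

\subsection{Approximate spread}

Keep the seeds and the target $i$, and let $\mathcal N$ be the set of all other network nodes. For $I\subseteq\mathcal N$, form a random population by keeping each $j\in I$ and replacing each $j\in\mathcal N\setminus I$ by an independent Poisson$(1)$ number of copies. Let $\Gamma_i(I)$ be the probability that this population succeeds. The approximation of order $d$ is
\begin{equation}\label{eq:approx}
\tilde a_{i,d}=\sum_{\substack{J\subseteq\mathcal N\\|J|<d}}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\Gamma_i(I).
\end{equation}
For a seed we put $\tilde a_{i,d}=1$. Thus $\tilde a_{i,1}=\Gamma_i(\emptyset)$, and the second order adds $\sum_j[\Gamma_i(\{j\})-\Gamma_i(\emptyset)]$.

\begin{prop}\label{prop:error}
Assume (A1) and (A2), and fix $d\ge1$. For all $i$, $s$ and $t$,
\[
|\tilde a_{i,d}-a_i|\le n^{o(1)}\varepsilon^d\,a_i .
\]
\end{prop}
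\begin{proof}
Let $i$ be a non-seed. For $z\in[0,1]$, give each $j\in\mathcal N$ an independent number of copies with law $(1-z)\mathrm{Po}+z\delta_1$, where $\mathrm{Po}$ is the Poisson$(1)$ law and $\delta_1$ is the point mass at $1$. Let $\Phi(z)$ be the probability of success. Then $\Phi$ is a polynomial and $\Phi(1)=a_i$. Expanding the product of the measures $\mathrm{Po}+z(\delta_1-\mathrm{Po})$ shows that \eqref{eq:approx} is the Taylor polynomial of $\Phi$ at $0$ of degree $d-1$, evaluated at $1$. Hence
\begin{equation}\label{eq:taylor}
|\tilde a_{i,d}-a_i|\le\max_{z\in[0,1]}|\Phi^{(d)}(z)|/d!\,.
\end{equation}

A bounded function $\phi$ on the nonnegative integers, with forward difference $\Delta\phi$, satisfies $\phi(y)=\phi(0)+y\Delta\phi(0)+\sum_{e\ge0}(y-e-1)_+\Delta^2\phi(e)$. For $Y\sim\mathrm{Po}$ it follows that
\[
\phi(1)-\E\phi(Y)=-\sum_{e\ge0}w_e\Delta^2\phi(e),\qquad
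w_e=\E(Y-e-1)_+\le\E\binom Y{e+2}=\frac1{(e+2)!}.
\]
Applying this in each differentiated coordinate gives
\[
\frac{\Phi^{(d)}(z)}{d!}=(-1)^d\sum_{|J|=d}\ \sum_{\mathbf e\in\{0,1,\dots\}^J}\Big(\prod_{j\in J}w_{e_j}\Big)\,\E\,D_{X_J}F(\V_{J,\mathbf e}).
\]
Here $X_J$ consists of two new copies of each $j\in J$. The population $\V_{J,\mathbf e}$ has $e_j$ copies of each $j\in J$, and random numbers of copies, as above, of the other nodes of $\mathcal N$.

The terms with some $e_j>\log n$ have negligible sum. For the others, Chernoff's bound and $|U_j|\ge n^{\gamma_1/2}$ show that $\V_{J,\mathbf 0}$ is regular and has at most $3n$ nodes, outside a negligible event. Proposition~\ref{prop:diff} then gives
\[
|D_{X_J}F(\V_{J,\mathbf e})|\le n^{o(1)}F(\V_{J,\mathbf e})\prod_{j\in J}\rho_j^2+\negl .
\]
Since $n^{o(1)}\rho_j\le1$, the same proposition applied to one node at a time gives
\[
F(\V_{J,\mathbf e})\le2^{\sum_je_j}\big(F(\V_{J,\mathbf 0})+\negl\big).
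\]
Adding nodes cannot decrease $F$, so $\E F(\V_{J,\mathbf 0})\le\Phi(z)$. Also $\sum_e2^ew_e<\infty$. Summing over $\mathbf e$ and $J$,
\begin{equation}\label{eq:deriv}
|\Phi^{(d)}(z)|\le n^{o(1)}\varepsilon^d\,\Phi(z)+\negl .
\end{equation}
The case $d=1$ and (A2) give $\max\Phi\le\Phi(1)+\frac12\max\Phi+\negl$, so $\max\Phi\le2a_i+\negl$. Substitute this into \eqref{eq:deriv} and \eqref{eq:taylor}. If $a_i>0$, the negligible term is absorbed, by \eqref{eq:lower} and $\varepsilon\ge1/n$.

If $a_i=0$, then every $\Gamma_i(I)$ is zero. Indeed, a shortest path of positive probability has distinct labels before $i$, so it uses at most one copy of each node and corresponds to a path in the network.
\end{proof}

\begin{prop}\label{prop:compute}
Assume (A1), and fix $d$ and $\gamma>0$. A deterministic algorithm computes $\tilde a_{i,d}$ to within $n^{-\gamma}$ in time polynomial in $n$, uniformly in $s$ and $t$.
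\end{prop}
\begin{proof}
The sum \eqref{eq:approx} has $O(n^{d-1})$ terms, so it is enough to treat one $\Gamma_i(I)$ with $|I|<d$. Fix a large integer $R$. For a set $X$ of nodes, let $y(X)$ be the array
\begin{equation}\label{eq:stat}
y_{l,e}(X)=\sum_{v\in X:\,c_v=l}n^{-R}\lfloor n^R\theta_v^e\rfloor,\qquad1\le l\le K,\quad0\le e\le R,
\end{equation}
and put $h_u(y)=\sum_l\sum_{e=1}^R(\theta_uB_{c_ul})^e\,y_{l,e}/e$. The series for the logarithm gives $1-e^{-h_u(y(\{v\}))}=\Psi_{uv}+O(n^{-\alpha R})$. Use the left side as the arc probability. The expected number of pairs of nodes is $O(n^2)$, so $\Gamma_i(I)$ changes by $O(n^{2-\alpha R})$. Now a set $X$ sends no arc to $u$ with probability exactly $e^{-h_u(y(X))}$.

Write $y_r=y(S^{(r)})$ and $y_{-1}=0$, and condition on the activations up to time $r$. By induction and Poisson thinning, the numbers of inactive copies of the nodes $j\in\mathcal N\setminus I$ are independent Poisson variables with means $e^{-h_j(y_{r-1})}$. The numbers activated at time $r+1$ are therefore independent Poisson variables with means
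\[
e^{-h_j(y_{r-1})}-e^{-h_j(y_r)} .
\]
Independently, each inactive $u\in I\cup\{i\}$ is activated with probability $1-e^{-h_u(y_r-y_{r-1})}$. Hence $\big(y_{r-1},\,y_r,\,S^{(r)}\cap(I\cup\{i\})\big)$ is a Markov chain.

Discard the trajectories with more than $3n$ activated nodes, which have negligible probability. The coordinates with $e=0$ record this count. Only $n^{O(KR^2)}$ states remain, and no activations occur after time $3n$. Each row of the transition matrix is obtained from at most $n$ convolutions on a grid of polynomial size. Running the chain for $\min(t,3n)$ steps, with $R$ large enough, gives the required accuracy.
\end{proof}

\subsection{Approximating the objective function}

Let $\tilde f_d^{(t)}(s)$ be the objective with $\tilde a_{i,d}$ in place of $a_i$.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and fix $d\ge1$. For every nonempty seed set,
\[
\big|\tilde f_d^{(t)}(s)-f^{(t)}(s)\big|\le(1+\lambda)\,n^{o(1)}\varepsilon^d ,
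\]
and $\tilde f_d^{(t)}(s)$ can be evaluated to this accuracy in deterministic polynomial time. In particular, if (A1) holds and \eqref{eq:moment} holds with $b=4$, then
\[
\sup_{1\le t\le\infty}\ \max_{s\ne0}\ \big|\tilde f_d^{(t)}(s)-f^{(t)}(s)\big|\le(1+\lambda)\,n^{-d/3+o(1)} .
\]
For $3<b<4$ the same is true with $d(4/3-4/b)$ in place of $d/3$.
\end{thm}
\begin{proof}
Summing Proposition~\ref{prop:error} over $C_k$ shows that each $q_k$ is approximated with relative error $n^{o(1)}\varepsilon^d$. Proposition~\ref{prop:entropy} gives the first bound, and \eqref{eq:eps} gives the others. For the evaluation, find the nodes with $a_i=0$ by a search along the arcs of positive probability. For the other nodes, \eqref{eq:lower} turns the additive accuracy of Proposition~\ref{prop:compute} into relative accuracy.
\end{proof}

The bound \eqref{eq:old} is never of smaller order than $n^{-2\alpha}$. For $b=4$ and fixed $t$, the second order approximation already has the smaller error $n^{-2+o(1)}$, whatever the value of $M$. The sixth order achieves this for all $t$ at once.

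\subsection{The optimization algorithm}

Proposition~\ref{prop:diff} also implies that, once the statistic \eqref{eq:stat} of the seed set is fixed, the community coverages are nearly linear in $s$. This permits a global search by rounding and dynamic programming, as in multi-objective optimization \citep{papadimitriou2000}. Let $\sigma$ be the sum of the $M$ largest values of $\rho_j$.

\begin{thm}\label{thm:opt}
Assume (A1) and (A2). A deterministic polynomial-time algorithm finds an allocation $\hat s$ of $M$ seeds with
\[
f^{(t)}(\hat s)\ge\max_{s:\,\sum_is_i=M}f^{(t)}(s)-(1+\lambda)\,n^{o(1)}\sigma^2 .
\]
If $n_k=\Omega(n)$ for all $k$ and $\max_jz_j=O(1)$, then $\sigma^2=O(M^2\min(t,n^{1/3})^2/n^2)$.
\end{thm}
\begin{proof}
The last statement follows from the bound on $\rho_j$ preceding \eqref{eq:eps}. For the first, fix $\eta>0$; we prove the bound with $n^\eta$ in place of $n^{o(1)}$. Since $0\le f^{(t)}\le1+\lambda$, we may assume $\sigma\le n^{-\eta/2}$.

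The statistic $y(S)$ takes polynomially many values. A dynamic program over the nodes lists its values on sets of size $M$, with a representative $S_y$ for each value $y$. Fix $y$. Let $\V_y$ consist of all $n$ network nodes as non-seeds, together with new copies of $S_y$ as seeds. Let $F_i(X)$ be the probability that $i$ is activated by time $t$ in $\V_y\setminus X$, with $F_i(X)=0$ if $i\in X$. Define
\[
g_{ij}=F_i(\emptyset)-F_i(\{j\}),\qquad Q_k=\sum_{i\in C_k}F_i(\emptyset),\qquad
\Lambda_k(S)=|S\cap C_k|+Q_k-\sum_{j\in S}\sum_{i\in C_k}g_{ij}.
\]
The proofs of Propositions~\ref{prop:error} and~\ref{prop:compute} apply unchanged to $\V_y$ and $\V_y\setminus\{j\}$. Indeed, their non-seeds are the network nodes with at most one missing, and they have at most $n$ seeds. So the coefficients of $\Lambda_k$ can be computed to any fixed power of $1/n$.

Let $y(S)=y$. With the modified arc probabilities of Proposition~\ref{prop:compute}, the seeds act only through $y$. Hence the activation probability of $i\notin S$ under the seed set $S$ is $F_i(S)+O(n^{2-\alpha R})$. In what follows we omit additive errors that can be made smaller than any prescribed power of $1/n$.

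Every $u\in U_j$ has $\vartheta_u^2|U_u|\le\theta_u^2|U_j|$. This is clear if $\vartheta_u\ge\vartheta_j$, and follows from the choice of $\vartheta_j$ otherwise. So $\rho_u\ge1/|U_j|$, and $|S\cap U_j|\le\sigma|U_j|$. Thus $\V_y\setminus X$ is regular for every $X\subseteq S$ and every target outside $X$. By Proposition~\ref{prop:diff}, $0\le g_{ij}\le n^{o(1)}\rho_jF_i(\emptyset)$ for $j\in S\setminus\{i\}$. For $i\notin S$, telescoping twice expresses $F_i(S)-F_i(\emptyset)+\sum_{j\in S}g_{ij}$ as a sum of second differences, one for each pair in $S$. Therefore
\[
\Big|F_i(S)-F_i(\emptyset)+\sum_{j\in S}g_{ij}\Big|\le n^{o(1)}\sigma^2F_i(\emptyset).
\]
For $i\in S$ the left side equals $\sum_{j\in S\setminus\{i\}}g_{ij}$, which is at most $n^{o(1)}\sigma F_i(\emptyset)$.

To sum the latter terms, take $u\in U_i$. A successful path to $i$ either passes through $u$, which is then activated in time, or avoids $u$. In the second case, its last arc survives the lowering of $\theta_i$ to $\vartheta_i\le\theta_u$ with probability $\vartheta_i/\theta_i$. Exchanging the roles of $i$ and $u$ gives $F_i(\emptyset)\le(1+\theta_i/\vartheta_i)F_u(\emptyset)$. Averaging over $U_i$ yields $F_i(\emptyset)\le2\rho_iQ_{c_i}$, so $\sum_{i\in S\cap C_k}F_i(\emptyset)\le2\sigma Q_k$. Altogether,
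\[
|\Lambda_k(S)-n_kq_k|\le n^{o(1)}\sigma^2Q_k,\qquad\Lambda_k(S)\ge(1-n^{o(1)}\sigma)Q_k .
\]
Whether $q_k=0$ depends only on which communities contain seeds, hence only on $y$; in that case replace $\Lambda_k$ by zero. Otherwise, \eqref{eq:lower} and $\sigma\ge1/n$ absorb the omitted errors. They also absorb the error from rounding the coefficients of $\Lambda_k$ to a fine enough polynomial grid. By Proposition~\ref{prop:entropy}, the objective computed from the rounded $\Lambda_k(S)/n_k$ is within $(1+\lambda)n^{o(1)}\sigma^2$ of $f^{(t)}(s)$.

For each $y$, a second dynamic program lists the polynomially many attainable values of $(y(S),\Lambda_1(S),\dots,\Lambda_K(S))$, each with a witness $S$. Keep those with $y(S)=y$ and a nonnegative, nonzero vector $\Lambda$. Return the witness with the largest approximate objective over all $y$, or any allocation if none is kept. The loss is at most twice the approximation error.
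\end{proof}

\section{Results for General Transmission Probabilities}\label{sec:general}

We now drop (A1) and (A2) and allow arbitrary $\beta_{ij}$ and $\theta_i$. The following result adapts known techniques: the sequential conditioning of \cite{boppana1989}, carried to higher order by \cite{mousset2020}, and the truncated recursions of \cite{weitz2006}.

\begin{prop}\label{prop:general}
Suppose that $\Psi_{ij}=O(n^{-\alpha})$ with $\alpha\in(0,1)$. For fixed finite $t$ and fixed $d\ge1$, there is an approximation $\bar f_d^{(t)}$, computable in deterministic polynomial time, with
\[
\big|\bar f_d^{(t)}(s)-f^{(t)}(s)\big|=(1+\lambda)\,O(\xi_t^d),\qquad\xi_t=Mn^{(1-\alpha)(t-1)-1}.
\]
If moreover $\Psi_{ij}=\Omega(n^{-\alpha})$ for all $i\ne j$, then for each fixed $\gamma$ the error $(1+\lambda)O(n^{-\gamma})$ is attained in deterministic polynomial time, uniformly in $s$ and $t\le\infty$.
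\end{prop}

For $d=2$ the bound is \eqref{eq:old} divided by $n^{2(1-\alpha)}$. Whenever \eqref{eq:old} is $O(1)$, each further order gains another factor of order at least $n^{1-\alpha}$.

\begin{proof}
Fix a non-seed $i$. Let $\pi_1,\pi_2,\dots$ be the arc sets of the simple paths of length at most $t$ from a seed to $i$ that contain only one seed. None of these sets contains another. For an arc set $X$, let $w(X)$ be the probability that all its arcs are live. For a family $\F$ of nonempty arc sets, let $\psi(X,\F)$ be this probability conditional on no member of $\F$ being entirely live.

If $X$ contains a member of $\F$, then $\psi(X,\F)=0$. Otherwise, list the distinct sets $Y\setminus X$ with $Y\in\F$ and $Y\cap X\ne\emptyset$ as $X_1,X_2,\dots$. The probability that $X$ is live and no member of $\F$ is live equals $w(X)$ times the probability that no member of $\F\cup\{X_1,X_2,\dots\}$ is live. The chain rule gives
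\begin{align*}
\psi(X,\F)&=w(X)\prod_e\big[1-\psi(X_e,\F\cup\{X_1,\dots,X_{e-1}\})\big],\\
a_i&=1-\prod_e\big[1-\psi(\pi_e,\{\pi_1,\dots,\pi_{e-1}\})\big].
\end{align*}
Put $\psi_0=0$, and define $\psi_{r+1}$ by the same rule as $\psi$, including the zero case, with $\psi_r$ on the right. Substituting $\psi_d$ into the second formula defines $\bar a_i\in[0,1]$, and hence $\bar f_d^{(t)}$, in time $n^{O(td)}$. We may assume that $\xi_t$ is below a small constant, as the bound is trivial otherwise.

Within $d$ levels of the recursion, each $X_e$ has the form $\pi\setminus Z$, where $\pi$ is one of the paths and $\emptyset\ne Z\subsetneq\pi$. The set $Z$ lies in the union of the first arguments of the current call and its ancestors, so there are $O(1)$ choices for it. Fix $Z$, the length of $\pi$ and the positions of $Z$ in $\pi$. Then $\pi\setminus Z$ consists of one or more segments. Each has some length $j\le t-1$, a prescribed last node, and a first node that is prescribed or is a seed. The total probability of the choices for one segment is at most $Mn^{j-1}O(n^{-\alpha j})=O(\xi_t)$. Thus $\sum_ew(X_e)=O(\xi_t)$ at every call. Both $\psi$ and $\psi_r$ lie in $[0,w(X)]$, so induction gives $|\psi_d-\psi|=O(\xi_t^d)\,w(\pi_e)$ at the top level. There both values are also at least $w(\pi_e)/2$. With $\mu=\sum_ew(\pi_e)$, we conclude that
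\[
|\bar a_i-a_i|=O(\xi_t^d)\,\mu e^{-(\mu-1)/2},\qquad a_i\ge1-e^{-\mu/2}\ge\tfrac12\mu e^{-\mu/2}.
\]
Proposition~\ref{prop:entropy} gives the first claim.

For the second, let $t_0$ be the least $t\ge1$ with $\xi_t\ge n^{-(1-\alpha)/2}$. It is bounded in terms of $\alpha$. For $t<t_0$, use the first claim with $d$ large. For $t\ge t_0$, put $\bar a_i=1$. To justify this, run the cascade without $i$. While at most $n/2$ nodes are activated, Chernoff's bound shows that a generation of size $g\ge1$ is followed by one of size $\Omega(\min(gn^{1-\alpha},n))$, outside a negligible event. So $\Omega(n\min(\xi_{t_0},1))$ nodes are activated by time $t_0-1$. They all miss $i$ with probability $\exp(-\Omega(n^{(1-\alpha)/2}))$. Hence $1-a_i$ is negligible.
\end{proof}

\section{Discussion}

The error in approximating the fair spread objective need not accumulate over time. Under a block model, a cascade has at most $n^{1/3+o(1)}$ steps and each node has many substitutes. Together these facts give an expansion in which every order gains a power of $n$, at every deadline.

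Several limitations remain. The running times are polynomials of high degree, far above the cost of the linear formula of \cite{mesner2023}, and we have not tested the algorithms numerically. The model parameters are treated as known. Assumption (A2) excludes networks in which a few hubs dominate. Theorem~\ref{thm:main} allows any budget, but at long deadlines Theorem~\ref{thm:opt} is informative only up to about $n^{2/3}$ seeds. Finally, for arbitrary $\beta_{ij}$ we obtain a bound uniform in time only when the probabilities $\Psi_{ij}$ are all of the same order $n^{-\alpha}$.

\end{document}
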